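\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{defin}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theo}{Theorem}
\newtheorem{corol}{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{\bf On Gluing Stationary Processes\\ and the Existence of Time-Varying\\ Quantile-Based Spectral Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The time-varying quantile-based spectrum of Birr et al.~(2017) is known to be unique. We show that a smooth family of stationary spectra need not be the spectrum of any locally strictly stationary array. The definition asks for an approximation error $O(T^{-1})$, whereas the best exponent that can be guaranteed is $1/2$ for Lipschitz families and $2/3$ for analytic ones. On the positive side, a stable version of Kolmogorov's extension theorem characterizes the families that can be realized in total variation, and all sufficiently mixing families with bounded information rate are realizable.

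\medskip\noindent{\bf Keywords}: Copula-based spectrum, Local stationarity, Marginal problem, Time-varying spectrum, Wigner-Ville spectrum.
\end{abstract}

\section{Introduction}

The spectral theory of stationary processes rests on two facts that go back to Herglotz: a process has only one spectrum, and every candidate spectrum belongs to some process. The second is what allows a statistician to specify a model in the frequency domain. For smooth time-varying transfer functions, both facts carry over to the locally stationary processes of Dahlhaus~(1996).

Quantile-based, or copula, spectra (Li~2008, Hagemann~2013, Dette et al.~2015, Kley et al.~2016) describe all bivariate copulas of a stationary process. Birr et al.~(2017) made them time-varying. They require the bivariate laws of an array $\{X_{t,T}\}$ near time $uT$ to be close to those of a stationary process $X_u$, with no reference to a data-generating mechanism. Birr et al.~(2016) then established the unicity of the resulting spectrum.

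This leaves existence open. Given stationary processes $X_u$ whose laws vary smoothly with $u$, is there an array that they approximate? The constructions known to us all start from a mechanism into which $t/T$ can be inserted: a filter (Zhou and Wu~2009), a recursion (Vogt~2012, Dahlhaus et al.~2019), or a contracting Markov kernel (Truquet~2019). We start from the laws alone, and obtain three main results.

\begin{enumerate}
\item[(i)] Smoothness of the bivariate laws, or of the laws of any fixed order, is not enough. For smoothness $\alpha\in[1,2]$, an error $O(T^{-\alpha/(\alpha+1)})$ can always be achieved, and this exponent is optimal. It remains $2/3$ for analytic, geometrically mixing families (Theorem~\ref{rate}). Some analytic families of copula spectra therefore belong to no locally strictly stationary array.
\item[(ii)] Smoothness of the laws of \emph{all} orders is enough. An array with total variation error $O(1/T)$ on windows of every fixed length exists if and only if every finite-dimensional law is Lipschitz in $u$ for that distance. No Markov, mixing or ergodicity assumption is needed (Theorem~\ref{iff}).
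\item[(iii)] Every sufficiently mixing family with bounded information rate is realizable in the exact sense of Birr et al.~(2017), with one constant for all lags (Theorem~\ref{mix}).
\end{enumerate}

The lower bound in (i) uses processes that carry a conserved quantity. Their bivariate laws do not reveal its jumps as $u$ varies, yet they detect any change of it along a trajectory. The tools for hiding it, secret sharing and randomized partial sums, are borrowed from cryptography and zero-knowledge proofs (Kilian~1988, Kilian et al.~1997).

Section~2 proves the extension theorem behind (ii), and Section~3 recalls the time-varying spectra. Section~4 contains the optimal rates, with non-existence as a corollary. Section~5 contains the existence results.

\section{Approximately consistent marginals}

Consistent laws on overlapping intervals can always be joined into one process; Vorob'ev~(1962) identified the patterns of overlap for which this is true. Stationary versions of the problem are studied by Pivato~(2001) and Goldstein et al.~(2017). The laws prescribed by local stationarity, however, are only approximately consistent, with a discrepancy that grows with the length of the interval. We need a single process that is accurate at all lengths at once.

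Write $\|\mu-\nu\|=\sup_B|\mu(B)-\nu(B)|$, and $P|_I$ for the marginal of $P$ on the coordinates in $I$. State spaces are Polish.

\begin{lemma}\label{rewire}
Let $P$ be a law on $E_1\times\dots\times E_M$, and $p_i=P|_{\{i,i+1\}}$. Let $q_i$ be laws on $E_i\times E_{i+1}$ such that $q_{i-1}$ and $q_i$ have the same marginal on $E_i$. There is a law $P'$ with $P'|_{\{i,i+1\}}=q_i$ for all $i$, and
\[
\big\|P'|_{[a,b]}-P|_{[a,b]}\big\|\le\sum_{i=a}^{b-1}\|p_i-q_i\|\qquad\text{for all }a<b.
\]
\end{lemma}

\noindent\textbf{Proof.} We cut the trajectories of $P$ into fragments and reassemble them. Let $Z\sim P$. Given $Z$, keep the edges $(i,i+1)$ independently, with probabilities $\frac{d(p_i\wedge q_i)}{dp_i}(Z_i,Z_{i+1})$. Let $S_b$ be the smallest $a\le b$ joined to $b$ by kept edges, and put $\lambda_{a,b}=\P(Z_{[a,b]}\in\cdot\,,S_b=a)$ for $a<b$. We construct $Y_b$ and $S'_b\le b$ recursively, so that $(Y_{b-1},Y_b)\sim q_{b-1}$ and
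\begin{equation}\label{frag}
\P(Y_{[a,b]}\in\cdot\,,S'_b=a)=\lambda_{a,b},\qquad a<b.
\end{equation}
Draw $Y_1$ from the first marginal of $q_1$, and set $S'_1=1$.

Suppose step $b$ is complete. For $a<b$, we have $\{S_{b+1}=a\}\subset\{S_b=a\}$, so some sub-Markov kernel extends $\lambda_{a,b}$ to $\lambda_{a,b+1}$. Apply it to $Y_{[a,b]}$ on $\{S'_b=a\}$. If it returns a value, call that value $Y_{b+1}$ and set $S'_{b+1}=a$. On the event $D$ that this happens for some $a<b$, the pair $(Y_b,Y_{b+1})$ has the defective law
\[
\rho=\P\big((Z_b,Z_{b+1})\in\cdot\,,S_{b+1}<b\big)=p_b\wedge q_b-\lambda_{b,b+1}.
\]
Thus $q_b-\rho\ge\lambda_{b,b+1}$, and the first marginal of $q_b-\rho$ is $\P(Y_b\in\cdot\,,D^c)$. On $D^c$, draw $Y_{b+1}$ given $Y_b$ so that the pair has defective law $q_b-\rho$. Then set $S'_{b+1}=b$ with probability $\frac{d\lambda_{b,b+1}}{d(q_b-\rho)}(Y_b,Y_{b+1})$, and $S'_{b+1}=b+1$ otherwise. This completes step $b+1$.

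By (\ref{frag}), the laws of $Y_{[a,b]}$ and $Z_{[a,b]}$ both dominate $\P(Z_{[a,b]}\in\cdot\,,S_b\le a)$. That measure has mass at least $1-\sum_{i=a}^{b-1}\|p_i-q_i\|$. \hfill$\qed$

\begin{prop}\label{kolm}
For each interval $I\subset\{1,\dots,T\}$, let $\pi_I$ be a law on $E^I$. Assume that $\|\pi_I|_J-\pi_J\|\le\epsilon(|I|)$ for all intervals $J\subset I$, with $\epsilon$ nondecreasing on $\mathbb N$. Then there is a law $P$ on $E^T$ such that, for every $n$ and every interval $I$ of length $n$,
\[
\|P|_I-\pi_I\|\le 52\,n\sum_{j\ge0:\ 2^j\le4n}2^{-j}\epsilon(2^j).
\]
\end{prop}

\noindent\textbf{Proof.} Assume $T\ge2$, and let $2^K<T\le2^{K+1}$. For $0\le k\le K$, divide $\{1,\dots,T\}$ into consecutive blocks of length $2^k$, the last possibly shorter. Call the union $W$ of two neighbouring blocks $B,B'$ a $k$-window. Modifying each block by a maximal coupling gives a law $q_W$ with marginals $\pi_B,\pi_{B'}$ and $\|q_W-\pi_W\|\le2\epsilon(2^{k+1})$.

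We construct $P^K,\dots,P^0$ such that $P^k|_W=q_W$ for all $k$-windows. The only $K$-window is $\{1,\dots,T\}$, which defines $P^K$. For $k<K$, each $k$-window $W$ lies in a $(k+1)$-window, so that
\[
\|P^{k+1}|_W-q_W\|\le3\epsilon(2^{k+2})+2\epsilon(2^{k+1})\le5\epsilon(2^{k+2}).
\]
Obtain $P^k$ from $P^{k+1}$ by Lemma~\ref{rewire}, with blocks as coordinates. Put $P=P^0$.

An interval $I$ of length $n$ lies in a $k$-window for $k=\min(K,\lceil\log_2n\rceil)$. For $j<k$, it is covered by at most $2n2^{-j}$ consecutive $j$-windows. Hence
\[
\|P|_I-\pi_I\|\le3\epsilon(2^{k+1})+10n\sum_{j<k}2^{-j}\epsilon(2^{j+2}).
\]
Since $2^{k+1}\le4n$, the claim follows. \hfill$\qed$

\section{Copula spectral densities and approximating families}

A \emph{family} is a collection of real strictly stationary processes $X_u$, $u\in[0,1]$. For $A=(t_1,\dots,t_p)\in\Z^p$, with repetitions allowed, let $\mu^u_A$ and $G^u_A$ be the law and distribution function of $(X_u(t))_{t\in A}$. We write $\mu_n^u$ when $A=(1,\dots,n)$. The corresponding objects for an array $\{X_{t,T}\}$ are $P_{A;T}$ and $F_{A;T}$. Let $\beta(k)$ be the supremum over $u$ of the $\beta$-mixing coefficients of $X_u$. Constants $C,c>0$ may change from line to line.

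\begin{defin}[Birr et al.~2017, for $p=2$]
An array is \emph{locally strictly stationary of order $p$}, with approximating family $\{X_u\}$, if for some $L$, all $T$, all $u\in(0,1)$ and all $A\in\{1,\dots,T\}^p$,
\begin{equation}\label{lss}
\|F_{A;T}-G^u_A\|_\infty\le L\Big(\max_{t\in A}|t/T-u|+1/T\Big).
\end{equation}
\end{defin}

Shifting $A$ to the vicinity of $vT$ and letting $T\to\infty$ gives the necessary condition
\begin{equation}\label{lip}
\sup_{A\in\Z^p}\|G_A^u-G_A^v\|_\infty\le L|u-v|.
\end{equation}

Let $\gamma_h^u(\tau_1,\tau_2)$ be the covariance of the indicators that $X_u(0)$ and $X_u(-h)$ do not exceed their quantiles of orders $\tau_1$ and $\tau_2$. Let $\gamma_{t;T}(h,\tau_1,\tau_2)$ be the same quantity for $X_{\lfloor t+h/2\rfloor,T}$ and $X_{\lfloor t-h/2\rfloor,T}$. Suppressing $\tau_1,\tau_2$, the \emph{time-varying copula spectral density} and the \emph{Wigner-Ville spectrum} are
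\[
\mathfrak f^u(\omega)=\frac1{2\pi}\sum_{h\in\Z}\gamma^u_he^{-ih\omega},\qquad
\mathfrak W_{t,T}(\omega)=\frac1{2\pi}\sum_{h\in\Z}\gamma_{t;T}(h)e^{-ih\omega}.
\]
The unicity result of Birr et al.~(2016) is stated under two assumptions.
\begin{description}
\item[(A)] $\sum_h|\gamma_{t;T}(h,\tau_1,\tau_2)|$ is bounded uniformly in $t,T,\tau_1,\tau_2$.
\item[(C)] Every $X_{t,T}$ has a continuous distribution function.
\end{description}

\section{Optimal rates and non-existence}

Let $\mathcal H^1$ be the space of Lipschitz maps on $[0,1]$. For $1<\alpha\le2$, let $\mathcal H^\alpha$ be the space of maps with an $(\alpha-1)$-H\"older derivative. For fixed $p$, call a family \emph{$\alpha$-smooth} if the maps $u\mapsto G_A^u(x)$ are bounded in $\mathcal H^\alpha$, uniformly in $A\in\Z^p$ and $x$. Thus $1$-smoothness is (\ref{lip}).

\begin{theo}\label{rate}
Let $p\ge2$ and $1\le\alpha\le2$.
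\begin{enumerate}
\item[(a)] For every $\alpha$-smooth family, there is an array such that
\[
\|F_{A;T}-G_A^{t_1/T}\|_\infty\le C(1+\diam A)\,T^{-\alpha/(\alpha+1)},\qquad A\in\{1,\dots,T\}^p.
\]
\item[(b)] For every $\varepsilon>0$, there are an integer $H$ and an $\alpha$-smooth family such that, for all large $T$, every random vector $(X_{1,T},\dots,X_{T,T})$ satisfies
\begin{equation}\label{lower}
\Delta_T:=\max_{\diam A\le H}\|F_{A;T}-G_A^{t_1/T}\|_\infty\ge T^{-\alpha/(\alpha+1)-\varepsilon}.
\end{equation}
This family has uniform marginals and geometrically decreasing $\beta(k)$, and the maps $u\mapsto\mu_A^u$, $A\in\Z^p$, are bounded in $\mathcal H^\alpha$ even for the total variation norm. For $\alpha=2$, they extend to entire functions, locally bounded uniformly in $A$.
\end{enumerate}
\end{theo}

\noindent\textbf{Proof of (a).} Take an integer $J$, independent processes $X_{j/J}$, $0\le j\le J$, and an independent $U$ uniform on $[0,1)$. Put
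\begin{equation}\label{blocks}
j(t)=\lfloor Jt/T+U\rfloor,\qquad X_{t,T}=X_{j(t)/J}(t).
\end{equation}
The function $j$ is constant on $A$ except with probability at most $J\diam A/T$. The distribution function of $(X_{j(t_1)/J}(t))_{t\in A}$ is the piecewise linear interpolant of $u\mapsto G_A^u$, evaluated at $t_1/T$. It is therefore within $CJ^{-\alpha}$ of $G_A^{t_1/T}$. Choose $J=\lceil T^{1/(\alpha+1)}\rceil$.

\medskip\noindent\textbf{Proof of (b).} Fix $0<\kappa<\min(\varepsilon,1/3)$ and an integer $d\ge20p/\kappa^2$. Steps~1--3 describe one level of the construction, depending on a large power of two $B$. Step~4 superposes the levels, and Steps~5--6 prove (\ref{lower}). Constants do not depend on $B$ or $T$, and all new random draws are independent.

\medskip\noindent\emph{Step 1: records.} Put $N=B^d$ and $D=2d+2$. A \emph{record} is a list of integer \emph{entries}: six bits $\bar x,\bar y,\xi',\xi'',\zeta',\zeta''$, and the $D$ base-$B$ digits of each of four numbers $V,V',W,W'\in B^{-D}\{0,\dots,B^D-1\}$. It defines
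\begin{gather*}
x=B(\bar x+V-V'),\qquad y=B(\bar y+W-W'),\\
\xi=(\xi'-\xi'')^2,\qquad\zeta=(\zeta'-\zeta'')^2,\qquad\theta=x-\xi/N.
\end{gather*}
The number $\theta$ will be the conserved quantity. We define \emph{valid} records, a number $R$ and functions $a,b$ as follows.
\[
\begin{array}{c|c|c|c|c}
&\text{valid if}&R&a(u)&b(u)\\\hline
\alpha=2&2y=1+x^2-\zeta/N^2&N&u&(1+u^2)/2\\
\alpha<2&x=1/2+(\xi-\zeta)/N&N^{1/\alpha}&1/2+\sin(Ru)/N&0
\end{array}
\]
The $\mathcal H^\alpha$ norms of $a$ and $b$ are bounded uniformly in $B$.

For each $u$, we construct a random valid record with nonrandom $\theta$.
\begin{itemize}
\item If $\alpha=2$, put $\theta=\lfloor Nu\rfloor/N$ and $\rho=N(u-\theta)$. Let $\xi$ and $\zeta$ be Bernoulli with means $\rho$ and $\rho(1-\rho)$. Set $x=\theta+\xi/N$, and define $y$ by validity.
\item If $\alpha<2$, let $\zeta$ be the indicator of $\sin(Ru)<0$, and let $\xi$ be Bernoulli with mean $\sin(Ru)+\zeta$. Set $y=0$, and define $x$ by validity.
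\end{itemize}
In both cases, $x$ and $y$ are multiples of $B^{1-D}$ in $[0,1]$, with means $a(u)$ and $b(u)$. Draw $V',W',\xi',\zeta'$ uniformly. Let $\bar x$ and $V$ be the integer and fractional parts of $x/B+V'$, and define $\bar y,W$ likewise; this is the dithering of Schuchman~(1964). Put $\xi''=\xi'+\xi$ and $\zeta''=\zeta'+\zeta$ modulo~2. Then $\bar x$ and $\bar y$ have means $a(u)/B$ and $b(u)/B$. Every other entry, taken alone, is uniform on its range.

\medskip\noindent\emph{Step 2: checks.} Let $w_n$, $n\in\Z$, be independent copies of this record. For each $n$, two equations hold: $w_n$ is valid, and $\theta(w_n)=\theta(w_{n+1})$. Multiplied by $B^{4d+2}$, each reads $\Phi=0$, where $\Phi$ is an integer polynomial of degree at most two in the entries. On arbitrary records $|x|,|y|\le2B$, so $|\Phi|\le B^{4d+5}$. For large $B$, we can fix $4d+5$ primes in $(B,2B)$. Then $\Phi=0$ if and only if $\Phi$ vanishes modulo each of them.

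For each such prime $\varpi$, split every entry into three \emph{shares}, uniform on $\Z_\varpi$ subject to summing to that entry. Substitution gives $\Phi\equiv\sum_{l=1}^Mc_l\Pi_l$, where the $\Pi_l$ are all monomials of degree at most two in the shares of $w_n$ and $w_{n+1}$. For each $n$, equation and prime, draw $\sigma_0$ uniformly from $\Z_\varpi$, and put
\begin{equation}\label{cycle}
\sigma_l\equiv\sigma_{l-1}+c_l\Pi_l\pmod\varpi,\qquad1\le l\le M.
\end{equation}
Since $\sigma_M=\sigma_0$, we regard these two as one variable. The \emph{checks of index $n$} are the following groups of variables, each with a \emph{rule}.
\begin{itemize}
\item An entry of $w_n$ and its three shares for one prime. The rule is that the entry lies in its range and is congruent to the sum of the shares.
\item $\sigma_{l-1}$, $\sigma_l$ and the shares occurring in $\Pi_l$. The rule is (\ref{cycle}).
\end{itemize}
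Pad each check to exactly four variables with new variables equal to zero.

Suppose arbitrary values obey all rules of index $n$. Summing (\ref{cycle}) over $l$ shows that $w_n$ is a valid record. If they also obey those of index $n+1$, then likewise $\theta(w_n)=\theta(w_{n+1})$.

In a check of the second kind, $\sigma_{l-1}$ and the shares, of which there are at most two, are independent and uniform. Its law is therefore free of $u$. By Step~1, the law of every check has the form
\begin{equation}\label{affine}
\Lambda+B^{-1}a(u)\Lambda'+B^{-1}b(u)\Lambda''.
\end{equation}
Here $\Lambda$ is a probability, $\Lambda'$ and $\Lambda''$ are differences of two probabilities, and none of them depends on $u$.

\medskip\noindent\emph{Step 3: letters.} All variables take values in $\{0,\dots,2B-1\}$. Split each, once, into $p$ \emph{pieces}, uniform on $\Z_{2B}$ subject to summing to that variable. For a check $e$ and $i\le p$, the \emph{letter} $(e,i)$ lists the $i$th pieces of the four variables of $e$. It is uniform on $\Z_{2B}^4$. The number $m$ of letters of index $n$ depends only on $d$ and $p$. Arranged in a fixed order, these lists of $m$ letters form a stationary 1-dependent sequence in $n$.

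Any $p-1$ pieces of a variable are independent and uniform. Hence $p$ letters carry no information on the variables unless they are of the form $(e_1,1),\dots,(e_p,p)$. In that case, their conditional law depends only on the variables in $e_1\cap\dots\cap e_p\subset e_1$. Consequently, \emph{the joint law of any $p$ letters has the form} (\ref{affine}).

\medskip\noindent\emph{Step 4: the family.} Let the \emph{clock} $Z_t$ be the stationary Markov chain on $\{1,\dots,2m\}$ that moves from $i$ to $i-1$ if $i>1$, and from $1$ to a uniform point of $\{m+1,\dots,2m\}$. It is irreducible and aperiodic, with $\P(Z_t=1)=2/(3m+1)$. Call its descending runs \emph{frames}, and number them consecutively, with time $0$ in frame $0$. At a time $t$ in frame $n$, write the $Z_t$th letter of index $n$ if $Z_t\le m$, and an independent uniform letter otherwise.

Do this for $B=B_j=2^{\lceil b_0(1+\kappa)^j\rceil}$, $j\ge1$, with $b_0$ large. Use the same clock for all levels, and otherwise independent randomness. Code the letter written at level $j$ as an integer $0\le Y_j(t)<(2B_j)^4$. Put $Q_j=2m\prod_{i\le j}(2B_i)^4$ and
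\[
X_u(t)=\Psi\Big(\frac{Z_t-1}{2m}+\sum_{j\ge1}\frac{Y_j(t)}{Q_j}\Big).
\]
The argument of $\Psi$ has a positive step density on $[0,1]$ that is free of $u$, and $\Psi$ is its distribution function. Thus $X_u$ is stationary with uniform marginals.

Times at distance at least $4m$ lie in frames whose numbers differ by at least two. For $k\ge4m$, the letters up to time $0$ and those from time $k$ on are therefore independent given the clock. The conditional law of each group depends only on the corresponding part of the clock. So $\beta(k)$ is at most the mixing coefficient of the clock, which decreases geometrically. For the same reason, bivariate laws at lags $|h|\ge4m$ are free of $u$.

Given the clock, the letters of all levels at $p$ given times have law
\[
\bigotimes_{j\ge1}\big(\Lambda_j+B_j^{-1}a_j(u)\Lambda_j'+B_j^{-1}b_j(u)\Lambda_j''\big).
\]
Expand this product. As $\mathcal H^\alpha$ is an algebra, the norms of the terms, as measure-valued elements of $\mathcal H^\alpha$, sum to at most $C\prod_j(1+C/B_j)<\infty$. For $\alpha=2$, the same holds for the supremum norm on any complex disc. Averaging over the clock proves the smoothness claims.

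\medskip\noindent\emph{Step 5: decoding an arbitrary vector.} Let $(X_{1,T},\dots,X_{T,T})$ be any random vector. Fix a level $j$, and drop it from the notation. There is a partition of $\mathbb R$ into $Q$ intervals such that the interval containing $X_u(t)$ almost surely determines the \emph{symbol} $(Z_t,Y_j(t))$. Read symbols from the $X_{t,T}$ through the same partition.

Let $m<t\le T-2m$, $u=t/T$, $I_t=[t-m,t+2m]$ and $H=3m$. By (\ref{lip}), the law of any $p$ symbols in $I_t$ is within
\begin{equation}\label{tv}
CQ^p(\Delta_T+1/T)
\end{equation}
in total variation of its counterpart under $X_u$. Put $\eta=C_0B^2Q^p(\Delta_T+1/T)$, with $C_0$ a sufficiently large constant. Let $\mathcal G_t$ be the event that every $p$-tuple of symbols observed in $I_t$ has positive probability, at the same positions, under $X_u$. A union bound gives $\P(\mathcal G_t^c)\le\eta$.

The symbol at time $r$ announces the end $r^*=r+Z_r-1$ of its frame. From the $m$ letters ending at $t^*$, recover a list of entries by adding the pieces in the checks of the first kind for the first prime. Let $x_t,y_t,\zeta_t,\theta_t$ be computed from this list as in Step~1.

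On $\mathcal G_t$, the clock makes only permitted moves in $I_t$. Two times $r,s$ lie in the same frame if and only if $r^*=s^*$, and in consecutive frames if and only if $m<|r^*-s^*|\le2m$. These relations are determined by the two symbols, and the same criterion holds under $X_u$. Thus, on $\mathcal G_t$, all occurrences of a piece in the frames of $t$ and $t+1$ agree, since this concerns two symbols. Every check of a frame ending in $[t,t+2m]$ obeys its rule, since this concerns $p$ symbols. By Step~2, those frames carry valid records, and $\theta_t=\theta_{t+1}$. Hence
\begin{equation}\label{stay}
\P(\theta_t\ne\theta_{t+1})\le\eta.
\end{equation}

Next, let $\psi(x,y)$ be affine, nonnegative on valid records, with coefficients at most $2$ in absolute value. We claim that
\begin{equation}\label{track}
\E[\psi(x_t,y_t);\mathcal G_t]\le2\psi(a(u),b(u))+\eta.
\end{equation}
Write $\psi$ as an affine function of the entries. For $r\in[t,t+2m)$, replace each entry by the value read from its $p$ letters in a frame ending at $r$, multiplied by the indicator that those $p$ symbols announce the end $r$. Multiply the constant term by the indicator of $Z_r=1$. Let $S$ be the sum of these expressions over $r$.

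On $\mathcal G_t$, $S$ is the sum of $\psi$ over the frames ending in $[t,t+2m)$, so that $S\ge\psi(x_t,y_t)$. Under $X_u$, the mean of $S$ is $\frac{4m}{3m+1}\psi(a(u),b(u))$. Finally, $S$ is a sum of at most $C$ functions of $p$ symbols, each bounded by $CB^2$. Now (\ref{tv}) bounds both the change in the mean of $S$ and the contribution of $\mathcal G_t^c$, which gives (\ref{track}).

\medskip\noindent\emph{Step 6: the conserved quantity has to move.} Let $R$ and $T/R$ be large, and suppose that $\eta\le R^{-\alpha}/16$.

If $\alpha=2$, take $\psi=2y-1+N^{-2}-2ux+u^2$. On valid records $\psi\ge(x-u)^2$, and $\psi(a(u),b(u))=N^{-2}$. Hence $\E[(x_t-u)^2;\mathcal G_t]\le3N^{-2}$. By Markov's inequality, $|\theta_t-t/T|<6/N$ with probability at least $1-3/25-\eta\ge3/4$.

If $\alpha<2$, take $\psi_\pm=1/N\mp(x-1/2)$. On valid records, $N\psi_+\ge\zeta$, $N\psi_-\ge1-\zeta$ and $\theta=1/2-\zeta/N$. Also, $N\psi_\pm(a(u),b(u))=1\mp\sin(Ru)$. By (\ref{track}), $\theta_t=1/2$ with probability at least $3/4$ when $\sin(Rt/T)\ge31/32$. Likewise, $\theta_t=1/2-1/N$ with probability at least $3/4$ when $\sin(Rt/T)\le-31/32$.

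In both cases, there are $t<t'$ in $[T/4,3T/4]$ with $t'-t\le13T/R$ and $\P(\theta_t\ne\theta_{t'})\ge1/2$. Then (\ref{stay}) gives $\eta\ge R/(26T)$. Dropping the supposition on $\eta$, we have shown that
\[
\eta\ge\min\{R^{-\alpha}/16,\ R/(26T)\}.
\]

Choose the largest $j$ with $R_j\le T^{1/(\alpha+1)}$, so that the minimum is $R_j/(26T)$. As $\log R_{j+1}/\log R_j\to1+\kappa$, we have $R_j\ge T^{1/(\alpha+1)-\kappa/2}$ for large $T$. Moreover, $\log Q_j/\log B_j\to4(1+\kappa)/\kappa<8/\kappa$ and $R_j\ge B_j^{d/2}$. The choice of $d$ then gives $B_j^2Q_j^p\le R_j^\kappa\le T^{\kappa/2}$. Therefore
\[
\Delta_T+1/T\ge c\,T^{-\alpha/(\alpha+1)-\kappa}.
\]
Since $\kappa<\min(\varepsilon,1/3)$, this proves (\ref{lower}). \hfill$\qed$

\begin{corol}
There is a kernel $\mathfrak f^u(\omega,\tau_1,\tau_2)$, real-analytic in $(u,\omega)$, which for each $u$ is the copula spectral density of a geometrically $\beta$-mixing stationary process, but which is not the time-varying copula spectral density of any locally strictly stationary array.
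\end{corol}

\noindent\textbf{Proof.} Take the family above with $p=\alpha=2$ and $\varepsilon<1/3$. Its $\gamma_h^u$ are entire in $u$, free of $u$ for $|h|\ge4m$, and geometrically decreasing in $|h|$. This gives analyticity.

Suppose that an array with approximating processes $\tilde X_u$ has this spectrum. Then $\gamma_0^u(\tau,\tau)=\tau(1-\tau)$ for all $\tau$. An atom would make the left-hand side constant on an interval, so the marginal distribution function $\tilde G^u$ of $\tilde X_u$ is continuous. The bivariate copulas of $\tilde X_u$ are thus the $G_A^u$. By (\ref{lss}) and (\ref{lip}), the variables $\tilde G^{t/(T+1)}(X_{t,T})$ have $\Delta_T=O(1/T)$. This contradicts (\ref{lower}). \hfill$\qed$

\medskip
Theorem~\ref{rate} also shows how the definition must be relaxed if it is to admit every Lipschitz family. It suffices to add $L(1+\diam A)T^{-1/2}$ to the right-hand side of (\ref{lss}), and no exponent above $1/2$ will do. Unicity is unaffected, since $G_A^u$ remains the limit of $F_{A+\lfloor uT\rfloor;T}$.

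The obstruction (\ref{lower}) has no second-order analogue. Let $c(u,\cdot)$ be autocovariance functions that are Lipschitz in $u$. The matrices $(c(\frac{r+s}{2T},r-s))$ over $H+1$ consecutive indices become positive definite once $C/T$ is added to the diagonal. A Gaussian Markov chain of order $H$ then realizes them.

\section{Existence of the time-varying quantile-based spectral density}

In Theorem~\ref{rate}(b), the order $p$ is arbitrary but fixed. When all orders are controlled, the obvious necessary condition becomes sufficient.

\begin{theo}\label{iff}
For any family, the following are equivalent.
\begin{enumerate}
\item[(a)] There are finite constants $L_1\le L_2\le\dots$ with $\|\mu_n^u-\mu_n^v\|\le L_n|u-v|$ for all $n,u,v$.
\item[(b)] There are an array and finite constants $K_n$ such that, for all $n$, $T$, $u\in[0,1]$ and intervals $I\subset\{1,\dots,T\}$ of length $n$,
\[
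\|P_{I;T}-\mu_n^u\|\le K_n\Big(\max_{t\in I}|t/T-u|+1/T\Big).
\]
\end{enumerate}
Given (a), one can take $K_n=105\sum_{2^j\le4n}L_{2^j}$. In particular, for any $\gamma>0$, (a) holds with $L_n=O(n^\gamma)$ if and only if (b) holds with $K_n=O(n^\gamma)$.
\end{theo}

\noindent\textbf{Proof.} The argument for (\ref{lip}) shows that (b) implies (a), with $L_n=\max_{k\le n}K_k$. Conversely, the laws $\pi_I=\mu_{|I|}^{\min I/T}$ satisfy the assumption of Proposition~\ref{kolm} with $\epsilon(n)=nL_n/T$. The resulting array has
\[
\|P_{I;T}-\mu_n^u\|\le\frac{52n}{T}\sum_{2^j\le4n}L_{2^j}+L_n|\min I/T-u|.
\]
It remains to note that $n/(2T)\le\max_{t\in I}|t/T-u|+1/T$. \hfill$\qed$

\medskip
The closest earlier result is due to Truquet~(2019), who obtains bounds of type (b) for the inhomogeneous chains generated by uniformly contracting Markov kernels.

Definition~1 asks for one constant for all lags. This can be achieved under two assumptions on the stationary model.
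\begin{description}
\item[(M)] $\beta(k)=O(k^{-\delta})$ for some $\delta>4$.
\item[(I)] There is $c_0>0$ such that $\|\mu_n^u-\mu_n^v\|\le1/2$ whenever $n|u-v|^2\le c_0$.
\end{description}
Assumption \textbf{(I)} holds if the Hellinger distance between $\mu_n^u$ and $\mu_n^v$ is at most $C\sqrt n|u-v|$, as in any smooth model whose Fisher information is uniformly $O(n)$.

\begin{theo}\label{mix}
Let a family satisfy \textbf{(M)} and \textbf{(I)}.
\begin{enumerate}
\item[(a)] For each $T$, the vectors $(X_{i/T}(t))_{1\le t\le T}$, $1\le i\le T$, can be coupled so that $\P(X_{i/T}(t)\ne X_{j/T}(t))\le C|i-j|/T$ for all $i,j,t$. The array $X_{t/T}(t)$ is then locally strictly stationary of every order, with approximating family $\{X_u\}$.
\item[(b)] If the marginals are continuous, there is an $o(\sqrt T)$-dependent array satisfying (\ref{lss}) with $p=2$, \textbf{(A)} and \textbf{(C)}. For each $u\in(0,1)$, its Wigner-Ville spectrum $\mathfrak W_{\lfloor uT\rfloor,T}$ converges to $\mathfrak f^u$, uniformly in $\omega,\tau_1,\tau_2$.
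\end{enumerate}
\end{theo}

\noindent\textbf{Proof.} For (a), we use the link between concentration and Hamming couplings developed by Marton~(1996). The first step is a variance bound of the type found in Chazottes et al.~(2007).

Let $f:\mathbb R^n\to\mathbb R$ be measurable and change by at most one when one coordinate is changed. Evaluate it at $(X_u(1),\dots,X_u(n))$, and let $\mathcal F_i$ be generated by the first $i$ coordinates. Let $b_{i,k}\le1$ be the total variation distance between the law of the coordinates $i+k,\dots,n$ and their conditional law given $\mathcal F_i$. Then $\E b_{i,k}\le\beta(k)$.

Replace the coordinates $i+1,i+2,\dots$ successively by zero. This writes $f$ as an $\mathcal F_i$-measurable term plus differences bounded by one, the $k$th of which does not involve the coordinates $i+1,\dots,i+k-1$. Integrating over the future with its unconditional law, instead of its conditional law, thus changes $\E[f|\mathcal F_i]$ by at most $2\sum_kb_{i,k}$. Setting coordinate $i$ to zero as well shows that $\E[f|\mathcal F_i]$ is within $1+2\sum_kb_{i,k}$ of an $\mathcal F_{i-1}$-measurable variable. By orthogonality of martingale differences,
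\[
\operatorname{Var}f\le\sum_{i=1}^n\E\Big(1+2\sum_{k\ge1}b_{i,k}\Big)^2\le n\Big(2+8\sum_{k,l\ge1}\beta(k\vee l)\Big)\le Cn.
\]

Take $n=\lfloor c_0|u-v|^{-2}\rfloor$, with $u\neq v$ so close that $n\ge2T$. Let $f_u,f_v$ be the means of $f$ under $\mu_n^u,\mu_n^v$. By \textbf{(I)}, $\mu_n^u\wedge\mu_n^v$ has mass at least $1/2$, so that
\[
\tfrac12|f_u-f_v|\le\int\big(|f-f_u|+|f-f_v|\big)\,d(\mu_n^u\wedge\mu_n^v)\le C\sqrt n.
\]
For a bounded lower semicontinuous metric, the minimal expected distance over couplings equals the largest difference of means of a 1-Lipschitz function (Villani~2003, Theorem~1.14). Hence some coupling of $\mu_n^u$ and $\mu_n^v$ has at most $C\sqrt n$ expected disagreements.

Restrict that coupling to an independent, uniformly chosen window of length $T$. By stationarity, this couples $\mu_T^u$ and $\mu_T^v$, and \emph{each} coordinate disagrees with probability at most $C/\sqrt n\le C|u-v|$. Composing such couplings along a fine grid extends the bound to all $u,v$, and gives the field in (a). In particular, $\|\mu_A^u-\mu_A^v\|\le Cp|u-v|$ for $A\in\Z^p$. A union bound over $t\in A$ now gives (\ref{lss}).

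For (b), it suffices to consider large $T$. Put $g=\lceil T^{1/\delta}\rceil$ and $\ell=\lceil(g^2T)^{1/3}\rceil$. Since $\delta>4$,
\begin{equation}\label{gl}
\beta(g)\le C/T,\qquad g^2=o(\ell),\qquad\ell^2=o(T),\qquad(g/\ell)^2\le\ell/T.
\end{equation}
For each $i\ge1$ with $(3i+2)\ell<T$, draw $s_i$ uniformly from $\{3i\ell+1,\dots,3i\ell+\ell\}$, independently. The \emph{gaps} $(s_i,s_i+g]$ divide the rest of $\{1,\dots,T\}$ into \emph{segments}. Give each segment an independent copy of the field in (a), and set $X_{t,T}=X_{t/T}(t)$ on it.

To fill gap $i$, put $v=s_i/T$. Take $(X_v(t))_{t\le s_i}$ from the copy on its left, and $(X_v(t))_{t>s_i+g}$ from the copy on its right. As in Berbee~(1979), a maximal coupling gives a vector with law $\mu_T^v$ that agrees with both, except with probability at most $\beta(g)$. Use this vector in the gap. Outside $\{1,\dots,T\}$, use independent uniform variables. The array is $C\ell$-dependent and satisfies \textbf{(C)}.

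Let $1\le r,s\le T$ and $h=|r-s|$. Given the gap positions, the total variation distance between the law of $(X_{r,T},X_{s,T})$ and $\mu_{(r,s)}^{r/T}$ is at most
\begin{itemize}
\item $Ch/T$, if $r$ and $s$ lie in the same segment;
\item $\beta(g)+C(h+g)/T$, if one lies in a gap and the other in that gap or an adjacent segment;
\item $1$, if they lie in different gaps;
\item $\beta(g)+Ch/T$ otherwise, because the two variables are then conditionally independent and $h>g$.
\end{itemize}
The second case has probability at most $2g/\ell$. The third has probability at most $(g/\ell)^2$, and requires $h\ge\ell$. By (\ref{gl}), the unconditional distance is at most $C(1+h)/T$, which gives (\ref{lss}).

If two bivariate distribution functions with continuous marginals differ by at most $\eta$, their copulas differ by at most $3\eta$ (Birr et al.~2016, proof of Proposition~1). Hence $|\gamma_{t;T}(h)-\gamma_h^{t/T}|\le C(1+|h|)/T$ whenever both times involved lie in $\{1,\dots,T\}$. For $h\ne0$, $\gamma_{t;T}(h)$ vanishes otherwise, and also when $|h|>C\ell$. Since $|\gamma_h^u|\le\beta(|h|)$ for $h\neq0$, \textbf{(A)} follows. Finally, for large $T$,
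\[
|\mathfrak W_{\lfloor uT\rfloor,T}-\mathfrak f^u|\le C\ell^2/T+C\sum_{h>\ell}\beta(h)=o(1).
\]
This proves (b). \hfill$\qed$

\medskip
We do not claim that these arrays are $\beta$-mixing uniformly in $T$.

The last result uses bivariate information only. When the copulas have bounded densities, any admixture of white noise removes the obstruction of Section~4, and the approximation error along with it. The argument is akin to the realizability results near independence of Kuna et al.~(2007).

\begin{prop}
Let a family have uniform marginals. For $h\ne0$, let $(X_u(0),X_u(-h))$ have density $1+k_h^u$, where $u\mapsto k_h^u$ is continuous in $L^\infty$ and $\sum_{h\neq0}\sup_u\|k_h^u\|_\infty<\infty$. For every $0<\lambda<1$ and all large $T$, there is a vector in which each $(X_{r,T},X_{s,T})$, $r\ne s$, has density exactly $1+\lambda k_{r-s}^{(r+s)/(2T)}$.
\end{prop}

\noindent\textbf{Proof.} Let $Y$ be the vector (\ref{blocks}) with $J=\lceil\sqrt T\rceil$. Write the density of $(Y_r,Y_s)$ as $1+k_{r-s}^{(r+s)/(2T)}-e_{r,s}$. The function $e_{r,s}$ has zero marginals. For each $h\ge1$, $\eta_h=\max_s\|e_{s+h,s}\|_\infty$ tends to zero and is at most $2\sup_u\|k_h^u\|_\infty$. Thus $\sum_h\eta_h\to0$.

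The pairs at lag $h$ can be divided into two matchings. To each matching with $\eta_h>0$, associate a vector in which matched pairs have densities $1+e_{r,s}/\eta_h$, unmatched coordinates are uniform, and all these components are independent. Choose each such vector with probability $\lambda\eta_h$, choose $Y$ with probability $\lambda$, and choose independent uniform variables otherwise. This is possible for large $T$, and the errors $e_{r,s}$ cancel. \hfill$\qed$

\medskip
If (\ref{lip}) also holds, this array is locally strictly stationary. Its time-varying spectrum is $\lambda\mathfrak f^u+(1-\lambda)\mathfrak f_0$, where $\mathfrak f_0$ is the copula spectrum of white noise.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Berbee, H. (1979). \emph{Random Walks with Stationary Increments and Renewal Theory}. Math. Centre Tracts 112.

Birr, S., Dette, H., Hallin, M., Kley, T. and Volgushev, S. (2016). On Wigner-Ville spectra and the unicity of time-varying quantile-based spectral densities. arXiv:1611.07253.

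Birr, S., Volgushev, S., Kley, T., Dette, H. and Hallin, M. (2017). Quantile spectral analysis for locally stationary time series. \emph{J. R. Stat. Soc. B} 79.

Chazottes, J.-R., Collet, P., K\"ulske, C. and Redig, F. (2007). Concentration inequalities for random fields via coupling. \emph{Probab. Theory Related Fields} 137.

Dahlhaus, R. (1996). On the Kullback-Leibler information divergence of locally stationary processes. \emph{Stochastic Process. Appl.} 62.

Dahlhaus, R., Richter, S. and Wu, W.B. (2019). Towards a general theory for nonlinear locally stationary processes. \emph{Bernoulli} 25.

Dette, H., Hallin, M., Kley, T. and Volgushev, S. (2015). Of copulas, quantiles, ranks and spectra: an $L_1$-approach to spectral analysis. \emph{Bernoulli} 21.

Goldstein, S., Kuna, T., Lebowitz, J.L. and Speer, E.R. (2017). Translation invariant extensions of finite volume measures. \emph{J. Stat. Phys.} 166.

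Hagemann, A. (2013). Robust spectral analysis. arXiv:1111.1965.

Kilian, J. (1988). Founding cryptography on oblivious transfer. \emph{Proc. 20th STOC}.

Kilian, J., Petrank, E. and Tardos, G. (1997). Probabilistically checkable proofs with zero knowledge. \emph{Proc. 29th STOC}.

Kley, T., Volgushev, S., Dette, H. and Hallin, M. (2016). Quantile spectral processes: asymptotic analysis and inference. \emph{Bernoulli} 22.

Kuna, T., Lebowitz, J.L. and Speer, E.R. (2007). Realizability of point processes. \emph{J. Stat. Phys.} 129.

Li, T.-H. (2008). Laplace periodogram for time series analysis. \emph{J. Amer. Statist. Assoc.} 103.

Marton, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. \emph{Ann. Probab.} 24.

Pivato, M. (2001). Building a stationary stochastic process from a finite-dimensional marginal. arXiv:math/0108081.

Schuchman, L. (1964). Dither signals and their effect on quantization noise. \emph{IEEE Trans. Commun. Technol.} 12.

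Truquet, L. (2019). Local stationarity and time-inhomogeneous Markov chains. \emph{Ann. Statist.} 47.

Villani, C. (2003). \emph{Topics in Optimal Transportation}. American Mathematical Society.

Vogt, M. (2012). Nonparametric regression for locally stationary time series. \emph{Ann. Statist.} 40.

Vorob'ev, N.N. (1962). Consistent families of measures and their extensions. \emph{Theory Probab. Appl.} 7.

Zhou, Z. and Wu, W.B. (2009). Local linear quantile estimation for nonstationary time series. \emph{Ann. Statist.} 37.
\par}

\end{document}
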